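# THE SIZE OF LINEAR PROGRAMS THAT BOUND EXPECTATIONS FROM MEANS AND COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the sharp upper bound on the expected maximum absolute value of $N$ centered random variables with a given correlation matrix. Among linear programs with $r$ inequalities that take this matrix as right-hand side data, the best worst-case approximation factor is shown to be of exact order $\sqrt{N/\ln r}$, for $CN^3\le r\le e^N$. The same order holds when the data are the entries of a square-root factor of the covariance matrix. The lower bounds extend to second-order cone programs and to semidefinite programs with small blocks.

**1. Introduction: The second moment problem.** Let $v_0$ be a convex function on $R^N$, $N\ge2$, and $\Sigma$ a positive semidefinite matrix. We study the problem: find a probability measure $P$ such that

$$\int\xi\,P(d\xi)=0,\qquad\int\xi\xi^TP(d\xi)=\Sigma,\qquad\text{and}\quad z=\int v_0(\xi)P(d\xi)\ \text{ is maximized.}\tag{1.1}$$

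When $v_0$ is a recourse function, the supremum $z(v_0,\Sigma)$ is the best bound on the expected recourse cost that two moments can justify.

Birge and Wets [6] proposed replacing nonlinear moment conditions by piecewise linear ones. Their purpose was to obtain good bounds from linear programming alone, without nonlinear methods such as Cipra's [10] for a given covariance structure. Their examples have one or two random variables. Separable cases were treated in [5], and [15] surveys the later bounds. If $v_0$ is a maximum of explicitly listed affine functions, (1.1) is a semidefinite program of polynomial size [4]. This alone does not rule out the linear approach, since Ben-Tal and Nemirovski [3] showed that auxiliary variables allow small linear programs to approximate any second-order cone. This paper determines what the linear approach can achieve for (1.1) in high dimension.

The question is already decided by the recourse function

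$$\|\xi\|_\infty=\min\{y\mid -y\le\xi_i\le y,\ i=1,\dots,N\}.$$

For $N\times N$ matrices $\Sigma\succeq0$ and $A$, put

$$M(\Sigma):=z(\|\cdot\|_\infty,\Sigma),\qquad B(A):=z(\|A\,\cdot\|_\infty,I)=M(AA^T).$$

The last equality holds because every centered law with covariance $AA^T$ is the image under $A$ of a centered law with covariance $I$.

Following Yannakakis [18], we count only inequalities. A convex set $H$ has a *representation of size $(r,q)$* if

$$H=\{h\mid\text{there is }y\text{ with }(h,y)\in\mathscr A,\ G_j(h,y)\succeq0,\ j=1,\dots,r\},\tag{1.2}$$

where $\mathscr A$ is an affine subspace and each $G_j$ is an affine map into symmetric matrices of order at most $q$. The coefficients are arbitrary real numbers. Linear programming is the case $q=1$. A second-order cone constraint in dimension $n$ can be written with at most $n$ blocks of order 2. Throughout,

$$s:=q\ln(rqN),$$

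and $c,C$ are positive absolute constants that may change from line to line.

We consider two ways of supplying data to such a program.

- A *covariance scheme* is a function $\Phi(\Sigma)=\sup\{t\mid(\Sigma,t)\in H\}$. It has *ratio* $\alpha$ if $M\le\Phi\le\alpha M$ on all correlation matrices.
- A *coefficient scheme* is a function $\Psi(A)=\inf\{t\mid(A,t)\in H\}$. It has *ratio* $\alpha$ if $B\le\Psi\le\alpha B$ on all $N\times N$ matrices.

The programs of [6, §3] are covariance schemes when the partition and the piecewise linear minorants of quadratic forms are fixed, and the first two moments are the only information about $P$. Coefficient schemes arise when the random vector is standardized first, or when $A$ depends on a first stage decision. In both cases one program must serve all the data. Procedures that generate new constraints for each instance are not covered.

The main result is that, for either kind of scheme, the least ratio attainable with $r$ linear inequalities lies between

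$$c\sqrt{N/\ln r}\quad\text{and}\quad C\sqrt{N/\ln r},\qquad\text{for }CN^3\le r\le e^N.\tag{1.3}$$

The constant bound $\Phi=\sqrt N$, which ignores all correlations, has ratio $\sqrt N$. So in the worst case a linear program of polynomial size gains only a factor of order $\sqrt{\ln N}$ from the correlations, and a bounded ratio requires $e^{\Omega(N)}$ inequalities. The optimal order is attained by piecewise linear moment constraints of the Birge–Wets kind.

We know of no earlier size lower bound for (1.1). Braun, Fiorini, Pokutta and Steurer [7] exhibited a spectrahedron with no small polyhedral approximation. The closest work is by Fawzi [11], who proved that a constant-factor polyhedral approximation of the positive semidefinite matrices of fixed trace needs $e^{\Omega(\sqrt N)}$ inequalities. Song and Parrilo [17] studied the same question for small semidefinite blocks. For dilations about the identity, Corollary 5.2 raises Fawzi's bound to the optimal $e^{\Omega(N)}$.

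The proof follows the plan of [8], [12], [14], which is to reduce an arbitrary linear program to nonnegative functions of few coordinates. Those reductions enlarge the dimension polynomially, which would lose the order in (1.3). (The recent preprint [19] obtains exponential bounds for linear and semidefinite formulations through bounded independence; it is not used here.) The main new step is Lemma 2.1, which leaves the dimension unchanged at the price of a fixed amount of noise. For second moments, that noise costs only a constant factor. The lower bounds are derived in §3, the matching construction in §4, and two consequences in §5.

**2. Nonnegative functions of signs.** Give $\{-1,1\}^N$ the uniform measure, with inner product $\langle\cdot,\cdot\rangle$ and $L^2$ norm $\|\cdot\|$. For $S\subset\{1,\dots,N\}$ let $x^S=\prod_{i\in S}x_i$, and write $f=\sum_S\hat f(S)x^S$. The positive and negative parts of $f$ are $f^+,f^-\ge0$. Fix

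$$\eta:=1/13,$$

and define the bilinear map

$$R[f,g](z):=\sum_S\eta^{|S|}\hat f(S)\hat g(S)z^S,\qquad z\in\{-1,1\}^N.$$

LEMMA 2.1. *To each $f\ge0$ one can assign numbers $\omega_f(S)\ge0$, depending only on $f$, with*

$$\sum_S\omega_f(S)=\|f\|^2,\tag{2.1}$$

*so that the following holds. For all $f,g\ge0$ there are coefficients $\lambda(S,\sigma)\ge0$ such that*

$$R[f,g](z)=\sum_S\ \sum_{\sigma\in\{-1,1\}^S}\lambda(S,\sigma)\,1\{z_S=\sigma\},\tag{2.2}$$

$$\sum_\sigma\lambda(S,\sigma)\le3^{-|S|}\sqrt{\omega_f(S)\,\omega_g(S)}\quad\text{for every }S.\tag{2.3}$$

PROOF. We use induction on the number of coordinates. With no coordinates, take $\omega_f(\emptyset)=f^2$ and $\lambda=fg$.

For the induction step write $f=f_0+x_Nf_1$, where $f_0,f_1$ do not depend on $x_N$. Since $f\ge0$, we have $|f_1|\le f_0$. Hence the functions

$$f_{(a)}:=f_0+a\sqrt\eta\,|f_1|,\qquad a=\pm1,$$

are nonnegative. For $S\subset\{1,\dots,N-1\}$ define

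$$\omega_f(S):=\tfrac12\sum_a\omega_{f_{(a)}}(S),\qquad\omega_f(S\cup\{N\}):=(1-\eta)\sum_a\omega_{f_1^a}(S),$$

where $f_1^a$ denotes $f_1^+$ or $f_1^-$ according to the sign of $a$. These numbers add up to

$$\|f_0\|^2+\eta\|f_1\|^2+(1-\eta)\|f_1\|^2=\|f\|^2,$$

which is (2.1).

Split $g$ in the same way. By definition $R[f,g]=R[f_0,g_0]+\eta z_NR[f_1,g_1]$, and therefore

$$R[f,g]=\tfrac12\sum_aR[f_{(a)},g_{(-a)}]+\eta\sum_{a,b}(1+abz_N)\,R[f_1^a,g_1^b].\tag{2.4}$$

Indeed, the first term on the right equals $R[f_0,g_0]-\eta R[|f_1|,|g_1|]$, and the second equals $\eta R[|f_1|,|g_1|]+\eta z_NR[f_1,g_1]$.

All arguments of $R$ on the right of (2.4) are nonnegative functions of $N-1$ coordinates, and $1+abz_N=2\cdot1\{z_N=ab\}$. The induction hypothesis thus gives (2.2).

It remains to check (2.3). Let $N\notin S$. By the Cauchy–Schwarz inequality, the coefficients belonging to $S$ sum to at most

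$$3^{-|S|}\,\tfrac12\sum_a\sqrt{\omega_{f_{(a)}}(S)\,\omega_{g_{(-a)}}(S)}\le3^{-|S|}\sqrt{\omega_f(S)\,\omega_g(S)}.$$

Those belonging to $S'=S\cup\{N\}$ sum to at most

$$2\eta\,3^{-|S|}\sum_{a,b}\sqrt{\omega_{f_1^a}(S)\,\omega_{g_1^b}(S)}\le\frac{4\eta}{1-\eta}\,3^{-|S|}\sqrt{\omega_f(S')\,\omega_g(S')}.$$

Since $4\eta/(1-\eta)=1/3$, this proves (2.3). ∎

We next construct an operator that behaves like an expectation with prescribed correlations, even when no distribution has these correlations. The use of local Gaussian laws for this purpose is familiar from [9].

Let $W$ be a symmetric matrix with zero diagonal, and let $W_S$ denote its principal submatrices. Call $S$ *good* if $\|W_S\|_{\rm op}\le1/2$, and *bad* otherwise. The empty set is good, and so is every subset of a good set.

The operator norm is submultiplicative for entrywise products. Hence for good $S$, the entrywise sine of $\pi W_S/2$ has norm at most $\sinh(\pi/4)<1$, and $I+\sin(\pi W_S/2)$ is a correlation matrix. Let $\mu_S$ be the law of the signs of a centered Gaussian vector with this covariance. These laws are consistent under restriction to subsets. By the arcsine formula, $z_iz_j$ has mean $W_{ij}$ under $\mu_S$ for distinct $i,j\in S$. Set

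$$y_S:=\begin{cases}\int z^S\mu_S(dz)&\text{if }S\text{ is good},\\0&\text{if }S\text{ is bad},\end{cases}\qquad\quad(\mathscr L_Wg)(w):=\sum_S\eta^{|S|}y_S\,\hat g(S)\,w^S.$$

The operator $\mathscr L_W$ is linear, fixes constants, and does not increase $\|\cdot\|$.

Let $\Lambda$ be the linear functional with $\Lambda(z^S)=y_S$. Then

$$\Lambda(1\{z_S=\sigma\})=2^{-|S|}\sum_{S'\subset S}\sigma^{S'}y_{S'}.$$

This is at least $-1$ for every $S$, and it equals $\mu_S(\sigma)\ge0$ if $S$ is good. For $f,g\ge0$, Lemma 2.1 now yields

$$\langle f,\mathscr L_Wg\rangle=\Lambda(R[f,g])\ge-\sum_{S\text{ bad}}3^{-|S|}\sqrt{\omega_f(S)\omega_g(S)}\ge-\|f\|\Big(\sum_{S\text{ bad}}9^{-|S|}\omega_g(S)\Big)^{1/2}.$$

The choice $f=(\mathscr L_Wg)^-$ makes the left side $-\|f\|^2$, so

$$\|(\mathscr L_Wg)^-\|^2\le\sum_{S\text{ bad}}9^{-|S|}\omega_g(S).\tag{2.5}$$

Now let $W$ be random, with $\Pr\{|u^TWu|>1/4\}\le\delta$ for each unit vector $u$. The unit sphere of $R^S$ has a $1/4$-net with at most $9^{|S|}$ points, and $\|W_S\|_{\rm op}$ is at most twice the maximum of $|u^TWu|$ over this net. So $S$ is bad with probability at most $9^{|S|}\delta$. The weights $\omega_g$ do not depend on $W$. Taking expectations in (2.5) and using (2.1), we arrive at the following result.

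THEOREM 2.2. *Let $W$ be a random symmetric matrix with zero diagonal, taking finitely many values. Suppose $\Pr\{|u^TWu|>1/4\}\le\delta$ for every unit vector $u$. Then for every fixed $g\ge0$,*

$$E\,\|(\mathscr L_Wg)^-\|^2\le\delta\,\|g\|^2.\tag{2.6}$$

**3. Lower bounds.** We apply Theorem 2.2 to the slacks of a program. The conclusion is that a small program which accepts all correlation matrices also accepts a random perturbation of $I$, as long as the perturbation is very likely to be small in each fixed direction.

Let $D_w$ be the diagonal matrix with diagonal $w$. Call a random matrix $Y$ *sign invariant* if $D_wYD_w$ has the law of $Y$ for all $w\in\{-1,1\}^N$. Put $\theta:=\eta^2/8$.

THEOREM 3.1. *Suppose a set $K$ of symmetric $N\times N$ matrices has a representation of size $(r,q)$ and contains $xx^T$ for all $x\in\{-1,1\}^N$. Let $Y$ be a sign invariant random symmetric matrix with zero diagonal, taking finitely many values, such that*

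$$\Pr\{|u^TYu|>\theta\}\le e^{-18s}\quad\text{for every unit vector }u.\tag{3.1}$$

*Then $\Pr\{I+Y\in K\}\ge1/2$.*

PROOF. For each sign vector $x$ choose a point $p(x)$ that satisfies the constraints in (1.2) and has matrix component $xx^T$. Write $G_j(x)$ for $G_j(p(x))$. We shall take the midpoint of two affine combinations of the $p(x)$.

*Step 1: Normalizing the blocks.* Let $V_j$ be the sum of the ranges of the matrices $G_j(x)$. If $V_j=\{0\}$, block $j$ vanishes at every affine combination of the $p(x)$ and may be ignored. Otherwise, as in [13], choose a probability $\pi_j$ on sign vectors that maximizes the determinant of

$$\bar G_j:=\sum_x\pi_j(x)G_j(x)$$

on $V_j$. Define $\Gamma_j(x):=\bar G_j^{-1/2}G_j(x)\bar G_j^{-1/2}$ on $V_j$. The derivative of $\ln\det$ at $\bar G_j$ in the direction $G_j(x)-\bar G_j$ is nonpositive, so

$$\Gamma_j(x)\succeq0,\qquad\operatorname{tr}\Gamma_j(x)\le\dim V_j\le q.\tag{3.2}$$

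For ignored blocks let $\pi_j$ be arbitrary.

*Step 2: A point above $I$.* Choose distinct binary vectors $a_1,\dots,a_N$ of length $\lceil\log_2N\rceil$. Let $\zeta_i=(-1)^{a_i\cdot b}$, where $b$ is a uniform binary vector. Then $E\zeta\zeta^T=I$, and $\zeta=(1,\dots,1)$ with probability at least $1/(2N)$.

Draw $x$ independently from $r^{-1}\sum_j\pi_j$ and put $p^\circ:=E\,p(D_\zeta x)$. The matrix component of $p^\circ$ is $I$, and

$$G_j(p^\circ)\succeq\bar G_j/\beta,\qquad\beta:=2rN.\tag{3.3}$$

*Step 3: A perturbed point.* Let $W=2Y/\eta^2$. By (3.1), Theorem 2.2 applies to $W$ with $\delta=e^{-18s}$. Take an independent uniform sign vector $w$ and put $\tilde p:=(\mathscr L_Wp)(w)$, with the operator acting on each component. Since $\mathscr L_W$ fixes constants, $\tilde p$ is an affine combination of the $p(x)$. Hence $\tilde p\in\mathscr A$ and

$$G_j(\tilde p)=\bar G_j^{1/2}F_j\bar G_j^{1/2},\qquad F_j:=(\mathscr L_W\Gamma_j)(w).$$

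If all $|W_{ik}|\le1/2$, then all pairs are good, and the matrix component of $\tilde p$ is $I+\eta^2D_wWD_w=I+2D_wYD_w$. The vectors $u=(e_i+e_k)/\sqrt2$ show that this condition fails with probability at most $N^2\delta$. If it holds and also

$$F_j\succeq-I/\beta\quad\text{for all }j,\tag{3.4}$$

then (3.3) makes $(p^\circ+\tilde p)/2$ feasible, so $I+D_wYD_w\in K$.

*Step 4: The probability of* (3.4). By (3.2) and the contraction property of $\mathscr L_W$, the expected squared Frobenius norm of $F_j$ is at most $q^2$. Put $\gamma:=2q\sqrt r$. With probability at least $3/4$, every $F_j$ has operator norm at most $\gamma$.

Take a $(4\beta\gamma)^{-1}$-net of the unit sphere of each $V_j$, with at most $(12\beta\gamma)^q$ points. For a net point $v$, the function $g=v^T\Gamma_jv$ takes values in $[0,q]$. By (2.6) and Markov's inequality,

$$\Pr\{v^TF_jv<-1/(2\beta)\}\le4\beta^2q^2\delta.$$

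When $\|F_j\|_{\rm op}\le\gamma$, replacing a unit vector by its nearest net point changes the quadratic form by at most $1/(2\beta)$. So (3.4) holds outside the exceptional events just listed.

Write $n=rqN\ge2$, so that $\delta=n^{-18q}$. We have $12\beta\gamma\le n^8$ and $4r\beta^2q^2\le n^7$. The total probability of failure is therefore at most

$$\tfrac14+\delta\,(n^2+n^{8q+7})\le\tfrac14+n^{-2q}\le\tfrac12.$$

Finally, $D_wYD_w$ has the law of $Y$. ∎

To use this theorem we need some estimates of $M$. Adding an independent centered Gaussian vector and applying Jensen's inequality shows that

$$Ev_0(\xi)\le z(v_0,\Sigma)\quad\text{whenever }E\xi=0\text{ and }E\xi\xi^T\preceq\Sigma.\tag{3.5}$$

We use the notation $M$ in every dimension.

LEMMA 3.2. *Let $\Sigma\succeq0$.*

(a) *For each nonempty $S$, $M(\Sigma)\ge M(\Sigma_S)\ge|S|^{-1/2}\operatorname{tr}\big((\Sigma_S)^{1/2}\big)$.*

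(b) *If $\Sigma$ is a correlation matrix, then $1\le M(\Sigma)\le\sqrt{\operatorname{rank}\Sigma}$.*

(c) *If $E\xi\xi^T\preceq\Sigma$, then $E\|\xi\|_\infty^2\le M(\Sigma)^2$, whatever the mean of $\xi$.*

PROOF. (a) A centered vector with covariance $\Sigma_S$ extends to one with covariance $\Sigma$, by linear regression and an independent Gaussian residual. This gives the first inequality. For the second take $\xi=(\Sigma_S)^{1/2}\zeta$, with $\zeta$ uniform on the points $\pm\sqrt{|S|}\,e_i$, $i\in S$. At these points $\|\xi\|_\infty\ge\sqrt{|S|}\,\big((\Sigma_S)^{1/2}\big)_{ii}$.

(b) The lower bound is (a) with $|S|=1$. A feasible $\xi$ lies in the range of $\Sigma$ almost surely, so $\xi_i^2\le\xi^T\Sigma^\dagger\xi$ for all $i$, where $\Sigma^\dagger$ is the pseudoinverse. The right side has mean $\operatorname{rank}\Sigma$.

(c) Let $m^2=E\|\xi\|_\infty^2$, which we may assume positive. Reweight the law of $\xi$ by the density $\|\xi\|_\infty^2/m^2$, and replace $\xi$ by $\pm m\xi/\|\xi\|_\infty$ with an independent fair sign. The new vector is centered, has the original second moments, and has norm $m$. Apply (3.5). ∎

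In particular $M(I)=\sqrt N$, while $M(xx^T)=1$ for every sign vector $x$.

THEOREM 3.3. *Every covariance scheme of size $(r,q)$ and ratio $\alpha$ satisfies*

$$\alpha\ge c\sqrt{\frac N{q\ln(rqN)}}.\tag{3.6}$$

PROOF. Let $K=\{X\mid(X,t)\in H\text{ for some }t\ge0\}$. It contains every $xx^T$, because $\Phi(xx^T)\ge1$. It has size $(r+1,q)$, so a tail bound $e^{-36s}$ suffices in (3.1).

Let $Z$ be an $N\times k$ matrix of independent fair signs, and put

$$\Sigma=ZZ^T/k,\qquad Y=2(\Sigma-I).$$

Then $\Sigma$ is a correlation matrix of rank at most $k$, and $Y$ is sign invariant with zero diagonal. For a unit vector $u$ and $0<\epsilon<1$, Achlioptas' inequality [1] states that

$$\Pr\{|u^T\Sigma u-1|>\epsilon\}\le2\exp\big(-k(\epsilon^2/4-\epsilon^3/6)\big).$$

Take $\epsilon=\theta/2$ and $k=\lceil Cs\rceil$. By Theorem 3.1, some realization has $2\Sigma-I\in K$, and hence $\Phi(2\Sigma-I)\ge0$. Since $H$ is convex and $\Sigma$ is the midpoint of $I$ and $2\Sigma-I$,

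$$\alpha\sqrt k\ge\alpha M(\Sigma)\ge\Phi(\Sigma)\ge\tfrac12\Phi(I)\ge\tfrac12\sqrt N.\qquad∎$$

THEOREM 3.4. *Every coefficient scheme of size $(r,q)$ and ratio $\alpha$ satisfies* (3.6).

PROOF. Let $K$ consist of the symmetric $X$ with $(X/\sqrt N,t)\in H$ for some $t\le2\alpha$. It has size $(r+1,q)$. It contains every $xx^T$, because $B(xx^T/\sqrt N)=M(xx^T)=1$.

Let $Z$ be symmetric, with zero diagonal and independent fair signs above the diagonal. Hoeffding's inequality gives $\Pr\{|u^TZu|>a\}\le2e^{-a^2/4}$ for unit $u$. Theorem 3.1 therefore applies to $Y=\rho Z$ with $\rho=\theta/\sqrt{148s}$.

Counting closed walks gives $E\operatorname{tr}Z^4\le2N^3$, so $\operatorname{tr}Z^4\le8N^3$ with probability at least $3/4$. Fix a realization with this property and with $I+\rho Z\in K$. By Hölder's inequality its trace norm satisfies

$$\|Z\|_{\rm tr}\ge\frac{(\operatorname{tr}Z^2)^{3/2}}{(\operatorname{tr}Z^4)^{1/2}}\ge\frac{N^{3/2}}8.$$

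For $A=(I+\rho Z)/\sqrt N$, Lemma 3.2(a) gives

$$B(A)\ge\frac{\|I+\rho Z\|_{\rm tr}}N\ge\frac{\rho\sqrt N}8-1.\tag{3.7}$$

Since $B(A)\le\Psi(A)\le2\alpha$ and $\alpha\ge1$, we obtain $\alpha\ge\rho\sqrt N/24$. ∎

Thus a bounded ratio requires second-order cone programs of total dimension $e^{\Omega(N)}$. With polynomially many semidefinite blocks, it requires a block of order $\Omega(N/\ln N)$.

**4. Piecewise linear constraints.** We now attain (3.6) with $q=1$. Let $T$ be the least power of two with $T\ge N$, and let $\mathscr G$ be the set of powers of two in $[1/T,T^2]$. Define

$$\varphi(t):=\max\Big\{0,\ \max_{\gamma\in\mathscr G}\,(2\gamma|t|-\gamma^2)\Big\}.$$

This refines the cup-shaped function of [6, §4]. If $\gamma\le|t|\le2\gamma$, then $2\gamma|t|-\gamma^2\ge3t^2/4$. Hence

$$0\le\varphi(t)\le t^2\ \text{ for all }t,\qquad t^2\le T^{-2}+2\varphi(t)\ \text{ for }|t|\le2T^2.\tag{4.1}$$

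The directions in which we apply $\varphi$ come from the $\epsilon$-net theorem [16, Theorem 10.2.4]. It states that, for a probability measure, a family of measurable sets of VC dimension at most $d\ge2$, and $\epsilon\le1/2$, some set of at most $C(d/\epsilon)\ln(1/\epsilon)$ points meets every member of measure at least $\epsilon$. Ellipsoids in $R^n$ have VC dimension $O(n^2)$. So the Euclidean ball of radius 2 contains a set $U_n$ of at most $C^n$ points that meets every ellipsoid lying in that ball and filling at least the fraction $8^{-n}$ of its volume.

Fix $1\le k\le N$. Split the coordinates into $J=\lceil N/k\rceil$ nonempty groups of size at most $k$. Let $U$ consist of the unit coordinate vectors and, for each group $S$, a copy of $U_{|S|}$ in $R^S$. For a correlation matrix $\Sigma$, let $z_k(v_0,\Sigma)$ be the supremum of $Ev_0(\xi)$ subject to

$$E\xi=0,\qquad E\varphi(u\cdot\xi)\le u^T\Sigma u\quad\text{for }u\in U.\tag{4.2}$$

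By (4.1), $z_k\ge z$.

When $v_0(\xi)=\max_{l\le L}a_l\cdot\xi$, the value $z_k$ is that of the following linear program: find $p_l\ge0$, $m_l\in R^N$ and $t_{lu}\ge0$ such that

$$\begin{gathered}\sum_lp_l=1,\qquad\sum_lm_l=0,\qquad\sum_lt_{lu}\le u^T\Sigma u\quad(u\in U),\\t_{lu}\ge\pm2\gamma\,u\cdot m_l-\gamma^2p_l\quad(l\le L,\ u\in U,\ \gamma\in\mathscr G),\\\text{and}\quad\sum_la_l\cdot m_l\ \text{ is maximized.}\end{gathered}\tag{4.3}$$

To see this, take a law satisfying (4.2) and partition $R^N$ according to the maximizing index $l$. Let $p_l$, $m_l$ and $t_{lu}$ be the integrals of $1$, $\xi$ and $\varphi(u\cdot\xi)$ over the $l$th cell. This is a feasible point with value $Ev_0(\xi)$.

Conversely, a feasible point with all $p_l>0$ defines a law with mass $p_l$ at $m_l/p_l$. This law satisfies (4.2), and its value is at least the objective in (4.3). Such points are dense in the feasible set, since we may mix with the point $p_l=1/L$, $m_l=0$, $t_{lu}=0$.

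THEOREM 4.1. *The program* (4.3) *has at most $C^kLN\ln N$ inequalities. Moreover:*

(a) *for $v_0=\|\cdot\|_\infty$ and every correlation matrix $\Sigma$,*

$$M(\Sigma)\le z_k(v_0,\Sigma)\le15\sqrt{\lceil N/k\rceil}\;M(\Sigma);$$

(b) *for every $v_0(\xi)=\max_{l\le L}a_l\cdot\xi$,*

$$z(v_0,I)\le z_k(v_0,I)\le15\sqrt{\lceil N/k\rceil}\;z(v_0,I).$$

PROOF. The count follows from $|U|\le C^kN$ and $|\mathscr G|\le C\ln N$.

Let $\xi$ satisfy (4.2). Write $\xi=\xi'+\xi''$, where $\xi'=\xi$ if $\|\xi\|_1\le NT$ and $\xi'=0$ otherwise. In the latter case

$$\sum_i\varphi(\xi_i)\ge2T\|\xi\|_1-NT^2\ge T\|\xi\|_1.$$

The constraints for the coordinate vectors therefore give

$$E\|\xi''\|_1\le N/T\le1.\tag{4.4}$$

Fix a group $S$ of size $n$, and put

$$X=E\,\xi'_S(\xi'_S)^T,\qquad\tau=\frac1n\operatorname{tr}\big((\Sigma_S)^{1/2}\big),\qquad|v|_*=\big\|\big((\Sigma_S)^{1/2}+\tau I\big)v\big\|_2.$$

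Since $\operatorname{tr}\Sigma_S=n$, we have $\tau^2\ge1/n\ge T^{-2}$. For $u\in U_n$ we have $|u\cdot\xi'_S|\le2T^2$, so (4.1) and (4.2) imply

$$u^TXu\le\tau^2+2|u|_*^2.\tag{4.5}$$

The ellipsoid $\{v\mid|v|_*\le\tau/2\}$ lies in the Euclidean ball of radius $1/2$. The eigenvalues of $(\Sigma_S)^{1/2}+\tau I$ have mean $2\tau$. By the arithmetic–geometric mean inequality, the ellipsoid has at least $4^{-n}$ times the volume of the unit ball. Its translate by any Euclidean unit vector $v$ therefore contains some $u\in U_n$, and

$$|v-u|_*\le\tau/2\le|v|_*/2.$$

By (4.5), $u^TXu\le\frac{11}2|v|_*^2$. Let $\kappa$ be the maximum of $(v^TXv)^{1/2}/|v|_*$ over $v\ne0$. The triangle inequality gives $\kappa\le\sqrt{11/2}+\kappa/2$. So $\kappa^2\le22$, and

$$X\preceq44\,(\Sigma_S+\tau^2I).\tag{4.6}$$

For (a), put $\zeta=\xi'_S/\sqrt{44}$ and write

$$\zeta=\Sigma_S(\Sigma_S+\tau^2I)^{-1}\zeta+\tau^2(\Sigma_S+\tau^2I)^{-1}\zeta.$$

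By (4.6), the two terms have second moment matrices at most $\Sigma_S$ and $\tau^2I$, respectively. Parts (c) and (a) of Lemma 3.2 give

$$(E\|\zeta\|_\infty^2)^{1/2}\le M(\Sigma_S)+\tau\sqrt n\le2M(\Sigma).$$

Summing squares over the groups and using (4.4), we obtain

$$E\|\xi\|_\infty\le2\sqrt{44J}\,M(\Sigma)+1\le15\sqrt J\,M(\Sigma).$$

For (b), subtracting $a_1\cdot\xi$ from $v_0$ changes neither optimal value, so assume $a_1=0$. Put $\Delta=\max_l\|a_l\|_2$. A standardized law whose component along a longest $a_l$ is a fair sign shows that $\Delta\le2z(v_0,I)$.

Here $\tau=1$. By (4.6) and the Cauchy–Schwarz inequality over the groups, $E\xi'\xi'^T\preceq88J\,I$. Sublinearity of $v_0$, (3.5) and (4.4) give

$$Ev_0(\xi)\le Ev_0(\xi'-E\xi')+Ev_0(\xi''-E\xi'')\le\sqrt{88J}\,z(v_0,I)+2\Delta\le15\sqrt J\,z(v_0,I).\qquad∎$$

COROLLARY 4.2. *Suppose $CN^3\le r\le e^N$. The least ratio of a covariance scheme with at most $r$ linear inequalities lies between $c\sqrt{N/\ln r}$ and $C\sqrt{N/\ln r}$. The same is true for coefficient schemes.*

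PROOF. The lower bounds are Theorems 3.3 and 3.4, since $\ln(rN)\le2\ln r$.

With the $2N$ pieces $\pm e_i$, program (4.3) is a covariance scheme. With $\Sigma=I$ and the rows of $\pm A$ as pieces, its linear programming dual is a coefficient scheme, with one sign constraint for each primal inequality. Each has at most $C_1^kN^2\ln N$ inequalities, for an absolute constant $C_1\ge e$.

Take $k=\max\{1,\lfloor\ln r/(6\ln C_1)\rfloor\}$. Then $k\le N$. For $r\ge C_1N^3$ the size is at most $r$, because $N^2\ln N\le N^{5/2}$. Theorem 4.1 gives the ratio. ∎

**5. Applications in stochastic programming.** A bound is often used in place of the expected recourse when a first stage decision is chosen. Suppose the decision is a matrix $A$ of exposures to $N$ centered, uncorrelated factors of unit variance, and the recourse cost is $\|A\xi\|_\infty$. The worst-case expected cost is then $B(A)$. A surrogate for $B$ might be far from it in value and still rank decisions correctly. Small linear programs fail at this too.

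COROLLARY 5.1. *Let $\Psi$ be any finite-valued coefficient scheme with $r$ linear inequalities, whether or not it bounds $B$. There are decisions $A_1,A_2$ such that*

$$\Psi(A_2)\le\Psi(A_1),\qquad B(A_1)=1,\qquad B(A_2)\ge c\sqrt{N/\ln(rN)}.$$

PROOF. Let $A_1$ maximize $\Psi$ among the matrices $xx^T/\sqrt N$, $x\in\{-1,1\}^N$. Repeat the construction in Theorem 3.4 with $\Psi(A_1)$ in place of $2\alpha$. The set $K$ still contains every $xx^T$, because a linear program attains a finite infimum. We obtain a matrix $A$ that satisfies $\Psi(A)\le\Psi(A_1)$ and (3.7). Let $A_2$ be whichever of $A$ and $A_1$ has the larger value of $B$. ∎

When the covariance matrix is only partly known, it becomes a variable of the moment problem, and one must impose the feasibility condition $\Sigma\succeq0$. Let $\mathscr D=\{\Sigma\succeq0\mid\operatorname{tr}\Sigma=N\}$.

COROLLARY 5.2. *Suppose $K$ has a representation of size $(r,q)$ and, for some $\alpha\ge1$,*

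$$\mathscr D\subset K\subset I+\alpha(\mathscr D-I).$$

*Then $q\ln(rqN)\ge cN/\alpha$.*

PROOF. Let $x$ be a uniform sign vector, and put $Y=-\rho(xx^T-I)$ with $\rho=\theta/(38s)$. For a unit vector $u$, Hoeffding's inequality gives

$$\Pr\{|u^TYu|>\theta\}\le\Pr\{(u\cdot x)^2>38s\}\le2e^{-19s}\le e^{-18s}.$$

By Theorem 3.1, some $I+Y$ belongs to $K$, and so $I+Y/\alpha\succeq0$. Since $Y$ has the eigenvalue $-\rho(N-1)$, it follows that $\alpha\ge\rho(N-1)$. ∎

For fixed $\alpha=1+\epsilon>1$ and $q=1$, this bound is $r\ge e^{\Omega(N)}$. The exponent has the right order; compare [2]. To check this directly, put $h=\sqrt{\epsilon/N}$. Impose $\operatorname{tr}X=N$, and $u^TXu\ge0$ for all $u\in h\mathbb Z^N$ with $\|u\|_2\le1+2\sqrt\epsilon$. There are $e^{O(N)}$ such points. Any unit vector $v$ can be rounded to one of them with independent coordinate errors of mean zero, variance $h^2$ and size at most $2h$. Averaging the constraints gives $v^TXv+\epsilon\ge0$, which says that $X\in I+\alpha(\mathscr D-I)$.
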